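\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\dE}{\mathbb{E}}\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}\newcommand{\dD}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\fm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}\newcommand{\tP}{\widetilde{\dP}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\renewcommand{\leq}{\leqslant}\renewcommand{\geq}{\geqslant}

\title{Roots in the Dirichlet Markov Ensemble}
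\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M$ be uniformly distributed on the polytope of $n\times n$ Markov matrices. For every fixed integer $p\geq2$, we find an asymptotic equivalent, as $n\to\infty$, of the probability that $M$ is the $p$-th power of a Markov matrix. For squares it is $3^{-1/2}e^{143/432}\,(12\pi n/e^2)^{n/2}\,2^{-n^2}$. We also show that $M$ is the exponential of a Markov generator with probability equivalent to $C\,(e-1)^n(12\pi n/5)^{n/2}e^{-n^2}$, where $C\approx0.682$ is explicit. Conditionally on any one of these events, the root or generator is unique with probability tending to one, the spectral gap tends in probability to $1-(1-1/p)^p$ or $1-1/e$ respectively, and the empirical distribution of the centered and rescaled singular values tends in probability to the free convolution of a semi--circle law and a Gaussian law.
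\end{abstract}

{\footnotesize\textbf{AMS 2020 Mathematics Subject Classification:} 60B20; 15B51; 15A16; 15A42; 60J27.}

\section{Introduction}

The time step of a Markov model is often fixed by the schedule of the observations, and one would like to refine it. Halving the step requires a Markov square root of the transition matrix, and passing to continuous time requires a logarithm which is a Markov generator. Neither needs to exist. How often can the time step of a Markov chain be divided, and what do the chains for which this is possible look like? We answer both questions for a large number of states.

Let $\cM_n$ be the set of $n\times n$ matrices with non--negative entries and unit row sums, and let $\cU(\cM_n)$ be its normalized volume. This is the Dirichlet Markov Ensemble of Chafa\"\i\ \cite{C}, whose rows are independent and uniform on the simplex. That paper studies how $\cU(\cM_n)$ interacts with the semi--group structure of $\cM_n$, through translations and idempotent laws. It also proves a quarter--circle law for the singular values and conjectures a circular law for the eigenvalues, later proved in \cite{BCC}. Our subject is the mass that $\cU(\cM_n)$ gives to the powers in this semi--group.

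\subsubsection*{Probability of having a root}

A \emph{generator} is a real matrix with non--negative off--diagonal entries and zero row sums. For an integer $p\geq2$, set
\[
\cR_{n,p}=\{T^p;\,T\in\cM_n\}
\quad\text{and}\quad
\cR_{n,\infty}=\{e^Q;\,Q\text{ is an $n\times n$ generator}\}.
\]
The elements of $\cR_{n,\infty}$ are called \emph{embeddable}. We use the following constants, defined for $p=\infty$ by their limits (see table \ref{ta}):
\[
\rho=\Big(1-\frac1p\Big)^{p-1},\qquad
\ell=\Big(1-\frac1p\Big)^{p},\qquad
\kappa=\frac{\rho}{1-\ell},\qquad
v=\frac{6(p-1)}{5p-1}.
\]

\begin{thm}[Volume of the powers]\label{th:vol}
Fix $p\in\{2,3,\ldots,\infty\}$ and let $M\sim\cU(\cM_n)$. As $n\to\infty$,
\[
\dP(M\in\cR_{n,p})=(C_p+o(1))\,u_n
\quad\text{where}\quad
u_n=\rho^{n(n-1)}\bigg(\frac{\sqrt{2\pi vn}}{e\kappa}\bigg)^{n}.
\]
The constant $C_p\in(0,\infty)$ is given by \eqref{eq:Cp}. In particular,
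\[
C_2=\frac{e^{143/432}}{\sqrt3}
\quad\text{and}\quad
C_\infty=\frac{\sqrt{5/6}}{e-1}
\exp\Big(\frac{1861}{3600}-\frac{2}{5(e-1)}-\frac{1}{10(e-1)^2}\Big).
\]
\end{thm}

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc}
$p$&$\rho$&$\ell$&$\kappa$&$v$&$C_p$ (rounded)\\\hline
$2$&$1/2$&$1/4$&$2/3$&$2/3$&$0.804$\\
$3$&$4/9$&$8/27$&$12/19$&$6/7$&$0.733$\\
$\infty$&$1/e$&$1/e$&$1/(e-1)$&$6/5$&$0.682$
\end{tabular}
\caption{The constants for squares, cubes, and embeddable matrices.}\label{ta}
\end{table}

\subsubsection*{Singular values and spectral gap given a root}

Let $\one$ be the vector of ones, $\Pi=\frac1n\one\one^\top$, and let $\|\cdot\|$ be the Euclidean operator norm. We write $\lambda_j(\cdot)$ for the eigenvalues and $s_j(\cdot)$ for the singular values, both by decreasing modulus.

\begin{thm}[Typical powers]\label{th:typ}
Fix $p\in\{2,3,\ldots,\infty\}$ and let $M$ be uniformly distributed on $\cR_{n,p}$. As $n\to\infty$:
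\begin{enumerate}
\item with probability tending to one, $M$ has exactly one Markov $p$-th root, or exactly one generator if $p=\infty$;
\item $\|M-\ell I-(1-\ell)\Pi\|\to0$ and $\max_{j\geq2}|\lambda_j(M)-\ell|\to0$ in probability;
\item the empirical distribution of the numbers $\sqrt n\,(s_j(M)-\ell)/\rho$, $1\leq j\leq n$, converges weakly in probability to the free convolution of the centered semi--circle law of variance $1/2$ with the Gaussian law $\cN(0,v)$.
\end{enumerate}
\end{thm}

Thus a typical square has spectral gap close to $3/4$, and a typical embeddable matrix has spectral gap close to $1-1/e$. A free convolution of this type was found by Bryc, Dembo and Jiang \cite{BDJ} for symmetric matrices with zero row sums and independent off--diagonal entries. Here the law of the generator is not chosen: it is induced by the volume on $\cM_n$. Independent exponential entries would give the Gaussian variance $1$ instead of $v$.

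\subsubsection*{The embedding problem and stochastic roots}

The problem of describing $\cR_{n,\infty}$ goes back to Elfving \cite{E}. Kingman \cite{K} showed that it consists of the invertible matrices which belong to every $\cR_{n,p}$ with $p$ finite. We refer to \cite{HL} for roots, and to \cite{BS,CFR} for embeddability criteria, which are complete for $n\leq4$. Membership in $\cR_{n,2}$ and in $\cR_{n,\infty}$ is NP--hard to decide \cite{BC,CEW}. A matrix may have several generators, and the principal logarithm fails to be one on an open subset of $\cR_{4,\infty}$ \cite{CFR2}. Our proof of theorem \ref{th:typ} shows that both phenomena have vanishing relative volume.

The closest earlier volume results concern small dimensions, or models with a group symmetry \cite{AKK,SAPZ,SSPZ}. For $n=2$, Kendall's criterion $\det M>0$ (see \cite{K}) gives $\dP(M\in\cR_{2,2})=\dP(M\in\cR_{2,\infty})=1/2$, while $C_pu_2$ is about $0.51$ and $0.56$ respectively. For $n=4$, a simulation in \cite{CFR} gives an embeddable proportion between $0.05\%$ and $0.06\%$, while $C_\infty u_4\approx0.061\%$. For the full polytope and large $n$, we know of no earlier determination of even the order of $\log\dP(M\in\cR_{n,p})$, for any $p$. Theorem \ref{th:vol} has the same precision as the formula of Canfield and McKay \cite{CM} for the Birkhoff polytope.

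\subsubsection*{Method}

Put $f(z)=(1+z/p)^p$, or $f(z)=e^z$ if $p=\infty$. Then $\cR_{n,p}=f(\cG)$, where $\cG$ is the set of generators whose rates $q_i=-Q_{ii}$ are at most $p$. The value of $\rho$ is easy to guess. Generators with rates near $q$ have relative volume about $q^{n^2}$, the map $f$ contracts most directions there by $f'(-q)$, and $qf'(-q)$ has maximum $\rho$, at $q=1$.

The difficulty is that the Jacobian of $f$ is a function of the eigenvalues of a non--normal matrix, and that one atypical row changes it exponentially in $n$. Section \ref{se:jac} bounds it by a product over the rows (theorem \ref{th:rows}). Section \ref{se:proofs} removes the atypical rows and evaluates the remaining integral, which proves theorems \ref{th:vol} and \ref{th:typ}.

\subsubsection*{Other polytopes}

Our argument uses the independence of the rows in an essential way. We leave open the corresponding questions for doubly stochastic matrices and for symmetric Markov matrices.

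\section{Structure of the Jacobian}\label{se:jac}

From now on $p$ is fixed, and constants may depend on $p$ but not on $n$. We write $X_i$ for the $i$-th row of a matrix $X$, $\|\cdot\|_2$ for the Euclidean and Hilbert--Schmidt norms, and $\|X\|_4^4=\sum_js_j(X)^4$. The classical matrix inequalities that we use (Weyl, Horn, Hadamard, Hoffman--Wielandt) can be found in \cite{B}.

Write a generator as $Q=N-D=D(P-I)$, where $D=\diag(q)$ and $P$ is Markov with zero diagonal. In the off--diagonal coordinates, $\cM_n$ has volume $(n-1)!^{-n}$. We therefore equip the generators with the measure $\fm$, the product over the rows of
\[
\fm_1=(n-1)!\prod_{j\neq i}dN_{ij}=(n-1)\,q_i^{n-2}\,dq_i\otimes\dP(dP_i).
\]
Under $\dP$, the $n-1$ off--diagonal entries of $P_i$ are uniform on the simplex. Let $\mu_1=1,\mu_2,\ldots,\mu_n$ be the eigenvalues of $I+Q$, and define the entire function
\[
k(z,z')=\frac{f(z-1)-f(z'-1)}{\rho\,(z-z')}.
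\]
Since $f(-1)=\ell$ and $f'(-1)=\rho$, we have $k(0,0)=1$ and $k(1,0)=1/\kappa$.

\begin{lem}[Change of variables]\label{le:area}
Let
\[
J(Q)=\rho^{n(n-1)}\prod_{i=1}^n\prod_{j=2}^nk(\mu_i,\mu_j)
\quad\text{and}\quad
\cI(\cE)=\int_{\cE\cap\cG}|J|\,d\fm.
\]
If $M\sim\cU(\cM_n)$ and $\cE\subset\cG$ is Borel, then $\dP(M\in f(\cE))\leq\cI(\cE)$, with equality if $f$ is injective on $\cE$.
\end{lem}

\begin{proof}
Suppose that $Q$ has simple spectrum, with right and left eigenvectors $y_i$ and $y'_j$, and $y_1=\one$. Differentiating the power series of $f$ gives the classical fact that the differential of $f$ at $Q$ multiplies $y_iy_j'^\top$ by $\rho k(\mu_i,\mu_j)$. The matrices $y_iy_j'^\top$ with $j\geq2$ form a basis of the complex matrices with zero row sums. Hence the Jacobian is $J$, for every $Q$ by continuity, and the area formula applies.
\end{proof}

The $\mu_j$ lie in $\dD=\{z\in\mathbb{C};\,x(z)\geq0\}$, where
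\[
x(z)=p-|p-1+z|\ \text{ if }p<\infty,\qquad x(z)=1-\re z\ \text{ if }p=\infty.
\]
On $\dD$, set $\chi_0(z)=2\log\frac{2}{1+x(z)}$.

\begin{lem}[Separation of the eigenvalues]\label{le:sep}
There is $\gamma\in[0,1)$, positive if $p<\infty$ and zero if $p=\infty$, such that $\chi(z)=(1-\gamma)\chi_0(z)+\gamma\re z$ satisfies, for all $z\in\dD$ and $Q\in\cG$,
\[
|k(z,0)|^2\leq e^{\chi(z)}
\quad\text{and}\quad
|J(Q)|\leq\rho^{n^2}e^{Cn}\exp\Big((n-\tfrac12)\sum_{j=1}^n\chi(\mu_j)\Big).
\]
\end{lem}

\begin{proof}
Write $x=x(z)$ and $x'=x(z')$. If $p<\infty$, then $p\rho\,k(z,z')=\sum_{j=0}^{p-1}\lambda^j\lambda'^{\,p-1-j}$, where $\lambda=(p-1+z)/p$ and $\lambda'=(p-1+z')/p$. If $p=\infty$, then $k(z,z')$ is the mean of $\exp$ on $[z,z']$. In both cases the triangle inequality bounds $|k(z,z')|$ by the mean of $f'(-t)/\rho$ for $t$ between $x$ and $x'$.

The logarithm of $(1+t)^2f'(-t)/(4\rho)$ vanishes with its derivative at $t=1$, and its second derivative is at most $-2(1+t)^{-2}$. Thus $f'(-t)/\rho\leq4(1+t)^{-2}$, and
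\[
|k(z,z')|\leq\frac{4}{(1+x)(1+x')}=e^{(\chi_0(z)+\chi_0(z'))/2}.
\]
This settles the case $p=\infty$.

Let $p<\infty$, so that $\dD$ is compact. The bound on the second derivative gains a factor $\exp(-c(x-1)^2-c(x'-1)^2)$ for some $c>0$. If $|\lambda|,|\lambda'|\geq1/4$, the triangle inequality for two consecutive terms of the sum gains a factor $\exp(-c\,|\lambda/|\lambda|-\lambda'/|\lambda'||^2)$. Otherwise $\max(x,x')\geq3/2$. In all cases, after decreasing $c$,
\[
\log|k(z,z')|\leq\tfrac12(\chi_0(z)+\chi_0(z'))-c\big(|z-z'|^2+(x-1)^2+(x'-1)^2\big).
\]
The mean $\bar\mu=1-\frac1n\sum_iq_i$ of the $\mu_j$ lies in $[1-p,1]$, so $x(\bar\mu)=1-\bar\mu$. As $x$ is $1$-Lipschitz, $|\mu_j|\leq|x(\mu_j)-1|+2|\mu_j-\bar\mu|$. Moreover $\sum_{i,j}|\mu_i-\mu_j|^2=2n\sum_j|\mu_j-\bar\mu|^2$. Both assertions follow with $\chi_0(z)-c'|z|^2$ in place of $\chi(z)$, for some $c'>0$. Finally, $\chi_0$ is bounded, and smooth near $0$ with linear part $\re z$. Hence $\chi_0(z)\leq\re z+C|z|^2$, and $\chi_0(z)-c'|z|^2\leq\chi(z)$ for small $\gamma>0$.
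\end{proof}

\subsubsection*{From the eigenvalues to the rows}

In the rest of this section $n\geq1$, $K\geq0$, and $D=\diag(q)$ with $0\leq q_i\leq p$. We consider $N=R+B$, where $R$ and $B$ are non--negative with zero diagonal, and
\[
N\one\leq q,\qquad\|R_i\|_2\leq K/\sqrt n\quad(1\leq i\leq n).
\]
One should think of $R$ as the spread out part of $N$, and of $B$ as its big entries. Set
\[
b=B\one,\qquad d=q-b,\qquad\cF=\{i;\,q_i>3/2\},\qquad
\sigma=|\cF|+\sum_i\frac{b_i}{1+q_i}.
\]

\begin{thm}[Row bound]\label{th:rows}
There is $\eps\in(0,1/9]$, depending only on $p$, such that for every $\eta>0$ the eigenvalues $\mu_j$ of $I-D+N$ satisfy
\[
\sum_{j=1}^n\chi(\mu_j)\leq\sum_{i=1}^n\log\Psi_i+\eta\sigma+C_\eta K^2
\quad\text{where}\quad
\Psi_i=\frac{4}{(1+d_i)(1+d_i+\eps b_i)}.
\]
The constant $C_\eta$ depends only on $p$ and $\eta$.
\end{thm}

The point is that the error does not grow with $n$. We need one lemma for finite $p$ and one for $p=\infty$. The first is a stable form of Schneider's bound \cite{S} on products of eigenvalues by products of row sums.

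\begin{lem}[Moduli]\label{le:mod}
Let $\psi:\dR\to\dR$ be even and convex with Lipschitz derivative. Let $\Theta$ be a non--negative diagonal matrix such that $T=\Theta+R+B$ has row sums at most $1$, and let $\beta=\sum_ib_i$. For every $\eta>0$,
\[
\sum_j\psi(|\lambda_j(T)|)\leq\sum_i\psi(\Theta_{ii}+b_i)+\eta\beta+C(\psi,\eta)K^2.
\]
\end{lem}

\begin{proof}
Fix $\tau\in(0,1)$. By diagonal dominance there is a positive vector $\pi$ with
\[
\pi_j(b_j+\tau^2)=\tau^2+\sum_i\pi_iB_{ij}\qquad(1\leq j\leq n).
\]
Then $\sum_j\pi_j=n$ and $\pi_j\geq\tau^2/2$. Put $\widetilde X_{ij}=(\pi_i/\pi_j)^{1/2}X_{ij}$. We have $\|\widetilde R\|_2^2\leq2K^2/\tau^2$, and
\[
\widetilde B_{ij}^2=B_{ij}\,\frac{\pi_iB_{ij}}{\pi_j},\qquad
\sum_i\frac{\pi_iB_{ij}}{\pi_j}\leq b_j+\tau^2.
\]
In particular $\|\widetilde B\|_2^2\leq2\beta$. Let $\cS=\{i;\,b_i>\tau\}$, so that $|\cS|\leq\beta/\tau$, and let $B'$ be $B$ with the entries outside $\cS\times\cS$ erased. The columns $j\notin\cS$ contribute at most $2\tau\beta$ to $\|\widetilde B\|_2^2$, and so do the entries with $i\notin\cS$, $j\in\cS$. Hence $E=\widetilde T-\Theta-\widetilde B'$ has zero diagonal and $\|E\|_2\leq2\sqrt{\tau\beta}+2K/\tau$.

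Let $F(X)=\sum_j\psi(s_j(X))=\frac12\tr\psi\big(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\big)$. A Lipschitz function, here $\psi'$, acts on symmetric matrices with the same Lipschitz constant for $\|\cdot\|_2$. So $\nabla F$ is Lipschitz, uniformly in $n$. Since $\nabla F(\Theta)$ is diagonal, it is orthogonal to $E$, and
\[
F(\widetilde T)-F(\Theta+\widetilde B')\leq C\|E\|_2\big(\|\widetilde B'\|_2+\|E\|_2\big)\leq C\sqrt\tau\,\beta+C_\tau K^2.
\]
Let $\Theta'$ be diagonal with entries $\Theta_{ii}+b_i+\tau^21_{i\in\cS}$. The Cauchy--Schwarz inequality gives $|y^\top(\Theta+\widetilde B')z|^2\leq(y^\top\Theta'y)(z^\top\Theta'z)$. Thus $\Theta+\widetilde B'=\Theta'^{1/2}X\Theta'^{1/2}$ with $\|X\|\leq1$. As $\psi\circ\exp$ is convex and non--decreasing, the product inequalities of Horn and of Weyl give
\[
F(\Theta+\widetilde B')\leq\sum_i\psi(\Theta'_{ii})\leq\sum_i\psi(\Theta_{ii}+b_i)+C\tau\beta
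\quad\text{and}\quad
\sum_j\psi(|\lambda_j(T)|)\leq F(\widetilde T).
\]
It remains to take $\tau$ small.
\end{proof}

For $p=\infty$ the rates are unbounded, and we need decay in them. The next proof starts from additive reversibilization, a standard device for non--reversible chains \cite{F}.

\begin{lem}[Real parts]\label{le:re}
Let $L=I+D-N$, $N(i,\cF^c)=\sum_{j\notin\cF}N_{ij}$, and $\Lambda=\prod_j\re\lambda_j(L)$. Then
\begin{align}
\Lambda&\geq e^{-8K(K+\sqrt\sigma)}\prod_i\sqrt{(1+d_i)(1+d_i+b_i/9)},\label{eq:re1}\\
\Lambda&\geq10^{-\sigma}e^{-3(K+\sqrt\sigma)^2}\prod_{i\notin\cF}(1+q_i)\prod_{i\in\cF}\big(1+N(i,\cF^c)\big).\label{eq:re2}
\end{align}
\end{lem}

\begin{proof}
The vector $\pi^\top=\one^\top L^{-1}$ is positive, $\sum_i\pi_i\leq\pi^\top L\one=n$, and
\[
\nu_j:=\pi_j(1+q_j)=1+\sum_i\pi_iN_{ij}.
\]
Let $\omega_j=(1+\pi_j)/2\leq\nu_j$. We also view $\pi,\nu,\omega$ as diagonal matrices. Put $\widehat X=\frac12(\pi X+X^\top\pi)$ and $H=\widehat L=\nu-\widehat R-\widehat B$. The row sums of $H$ are at least the $\omega_j$. A symmetric matrix with non--positive off--diagonal entries dominates, as a quadratic form, the diagonal matrix of its row sums. So $H\succeq\omega$. In an orthonormal basis in which $\pi^{1/2}L\pi^{-1/2}$ is triangular, its Hermitian part $\pi^{-1/2}H\pi^{-1/2}$ has diagonal $(\re\lambda_j(L))_j$. Hadamard's inequality gives
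\[
\Lambda\geq\det H/\det\pi.
\]
Write $H=\nu^{1/2}(I-S)\nu^{1/2}$. From $\nu_j\geq\max(1,\pi_j,\pi_iB_{ij})$ and $\omega_i\omega_j\geq\pi_i/4$ we get
\begin{equation}\label{eq:S}
\|S\|_2\leq K+\sqrt\sigma
\quad\text{and}\quad
\|\omega^{-1/2}\widehat R\,\omega^{-1/2}\|_2\leq2K.
\end{equation}

\emph{The effect of $B$.} For $0\leq t<1$ let $H_t=\nu-t\widehat B$ and $\Gamma=H_t^{-1}$, which has non--negative entries. The $i$-th row sum of $\widehat B$ is at most $\pi_i(1+q_i+b_i)/2\leq\nu_i$. The equation $H_t\Gamma=I$ first gives $\Gamma_{ji}\leq t\max_l\Gamma_{li}$ for $j\neq i$, hence $\Gamma_{ji}\leq t\Gamma_{ii}$. It then gives $\pi_i\Gamma_{ii}\big(1+q_i-t^2(1+q_i+b_i)/2\big)\leq1$. Therefore
\[
-\frac{d}{dt}\log\det H_t=\sum_{i,j}\pi_iB_{ij}\Gamma_{ji}
\leq\sum_i\frac{tb_i}{1+q_i-t^2(1+q_i+b_i)/2}.
\]
Integrating, with $y_i=b_i/(1+d_i)$, we find
\[
\frac{\det(\nu-\widehat B)}{\det\pi}\geq\prod_i(1+d_i)\,\frac{1+y_i}{(2+2y_i)^{y_i/(1+2y_i)}}.
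\]
The square of the last fraction is at least $(1+y_i)/2$. Since $(1+y)\log(1+y)\geq y$, it is also at least $\exp(2(1-\log2)y_i/(1+2y_i))$. Using the first bound for $y_i\geq2$ and the second for $y_i\leq2$, it is at least $1+y_i/9$.

\emph{The effect of $R$.} By concavity, $\log\det(\nu-\widehat B)\leq\log\det H+\tr(\widehat RH^{-1})$. Let $E=(\omega/\nu)^{1/2}\preceq I$ and $Z=\omega^{1/2}H^{-1}\omega^{1/2}=E(I-S)^{-1}E\preceq I$. Split $Z-E^2=ES(I-S)^{-1}E$ according to the spectrum of $S$. The eigenvalues at most $1/2$ give a term of norm $\|\cdot\|_2$ at most $2\|S\|_2$. The others give a term between $0$ and $Z$, of rank at most $4\|S\|_2^2$. Thus $\|Z-E^2\|_2\leq4\|S\|_2$. Since $\widehat R$ has zero diagonal, \eqref{eq:S} yields
\[
\tr(\widehat RH^{-1})=\tr\big(\omega^{-1/2}\widehat R\,\omega^{-1/2}(Z-E^2)\big)\leq8K(K+\sqrt\sigma).
\]
This proves \eqref{eq:re1}.

\emph{Fast states.} Let $H^0$ and $S^0$ be the restrictions of $H$ and $S$ to $\cF^c$. There $\omega_j/\nu_j\geq1/5$, so $S^0\preceq\frac45I$. As $\tr S^0=0$ and $\log(1-s)\geq-s-3s^2$ for $s\leq4/5$, we get $\det H^0\geq e^{-3\|S\|_2^2}\prod_{j\notin\cF}\nu_j$. Entrywise, $(H^0)^{-1}\geq\nu^{-1}$. So the Schur complement of $H^0$ in $H$ has non--positive off--diagonal entries, and its $i$-th row sum is at least
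\[
\omega_i+\sum_{j\notin\cF}|H_{ij}|\frac{\omega_j}{\nu_j}\geq\frac{\pi_i}{10}\big(1+N(i,\cF^c)\big).
\]
Its determinant is at least the product of its row sums, and \eqref{eq:re2} follows.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:rows}]
If $p=\infty$, then $\exp\sum_j\chi(\mu_j)=4^n/\Lambda^2$, and \eqref{eq:re1} gives the result with $\eps=1/9$.

Let $p<\infty$. The function $\psi_0(s)=2\log\frac{2}{1+p(1-s)}$ is smooth, convex and increasing on $[0,1]$. Rounding the corner of its even extension, we find $\psi$ as in lemma \ref{le:mod} with $\psi_0\leq\psi\leq\psi_0+\frac\eta21_{[0,1/5]}$ on $[0,1]$. Apply that lemma, with $\eta/4$, to $T=(I-D/p)+R/p+B/p$. Since $\sum_ib_i/p\leq2\sigma$, and since $1-d_i/p\leq1/5$ forces $i\in\cF$,
\[
\sum_j\chi_0(\mu_j)\leq\sum_i2\log\frac{2}{1+d_i}+\eta\sigma+C_\eta K^2.
\]
Also $\sum_j\re\mu_j=\sum_i(1-q_i)\leq\sum_i2\log\frac{2}{1+q_i}$. Average these bounds with weights $1-\gamma$ and $\gamma$, and choose $\eps$ so that $(1+y)^{2\gamma}\geq1+\eps y$ on $[0,p]$.
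\end{proof}

\section{Proofs of theorems \ref{th:vol} and \ref{th:typ}}\label{se:proofs}

Throughout this section $n$ is large. We split each row into a part which is small in $\ell^2$ and a part which is small in $\ell^1$, in the spirit of Talagrand's inequality for the exponential law \cite{T}. With $\eps$ from theorem \ref{th:rows}, put $\theta=1-\eps/8$ and $K_0=8\theta/\eps$.

\begin{lem}[Splitting a Dirichlet row]\label{le:split}
There are a constant $K_1$ and a decomposition $P_i=P_i^\flat+P_i^\sharp$ into non--negative vectors, almost surely equivariant under permutations of the off--diagonal coordinates, such that $w_i=\sum_jP^\sharp_{ij}$ satisfies
\[
\|P^\flat_i\|_2\leq K_1/\sqrt n
\quad\text{and}\quad
\dE(1-\theta w_i)^{-(n-1)}\leq2.
\]
\end{lem}

\begin{proof}
Let $\tau_j=\frac{K'}n\log\frac{en}j$. Take the last $j$ such that the $j$-th largest entry of $P_i$ is at least $\tau_j$, or $j=0$ if there is none, and put the $j$ largest entries in $P_i^\sharp$. Then $w_i\geq j\tau_j$ if $j\geq1$, and $\|P_i^\flat\|_2^2\leq\sum_{l\leq n}\tau_l^2\leq5K'^2/n$.

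Let $V_j$ be the sum of $j$ prescribed off--diagonal entries, and fix $\theta'\in(\theta,1)$. The product of $V_j$ with an independent Gamma variable of shape $n-1$ is Gamma of shape $j$. Its Laplace transform gives $\dE(1-\theta'V_j)^{-(n-1)}=(1-\theta')^{-j}$. Since $1-\theta V_j\geq(1-\theta'V_j)e^{(\theta'-\theta)V_j}$,
\[
\dE(1-\theta w_i)^{-(n-1)}\leq1+\sum_{j=1}^{n-1}\Big(\frac{en}{j(1-\theta')}\Big)^je^{-(\theta'-\theta)(n-1)j\tau_j},
\]
which is at most $2$ when $K'$ is large.
\end{proof}

We apply section \ref{se:jac} with $R_i=\min(q_i,K_0)P_i^\flat$, $B=N-R$ and $K=K_0K_1$. Thus $d_i=\min(q_i,K_0)(1-w_i)$. Set
\[
a_i=1-q_i,\qquad c_i=\min(1,a_i^2+w_i),\qquad\Sigma=\sum_ic_i.
\]
The number $c_i$ measures how atypical row $i$ is. Note that $\sigma\leq5\Sigma$.

\begin{lem}[One row]\label{le:row}
There is $\eps_1>0$ such that $\int\Psi_i^{n-1/2}e^{\eps_1nc_i}\,d\fm_1\leq C\sqrt n$.
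\end{lem}

\begin{proof}
We drop the index. If $q\leq K_0$, then $b=qw$, and $(1+d)^2=4d+(1-d)^2$ gives
\[
\frac1{q\Psi}\geq1-\theta w+\frac{\eps w}8+\frac{(1-d)^2}{4K_0},
\]
while $a^2\leq2(1-d)^2+2K_0^2w$. If $q>K_0$, then $1/(q\Psi)\geq\eps(1+d)/4=2(1-\theta w)$. So in all cases $q\Psi\leq e^{-4\eps_1c}/(1-\theta w)$ for some $\eps_1>0$. Also $\Psi\leq C/(1+q)$. Writing $q^{n-2}\Psi^{n-1/2}=(q\Psi)^{n-2}\Psi^{3/2}$ and using lemma \ref{le:split}, we bound the integral by
\[
Cn\int_0^\infty e^{-\eps_1n\min(1,(1-q)^2)}(1+q)^{-3/2}\,dq\leq C\sqrt n.\qedhere
\]
\end{proof}

Let $U=\dE P$, which has zero diagonal and other entries $1/(n-1)$. Note that $\|U-\Pi\|_2=(n-1)^{-1/2}$. Set $Y=P-U$ and $\Xi=P^\flat-\diag(1-w)U$.

\begin{lem}[The spread out part]\label{le:xi}
For some $c>0$,
\[
\dP\big(\|\Xi\|+|\tr\Xi^2|>(\log n)^{-1/4}\big)\leq e^{-cn\sqrt{\log n}}.
\]
\end{lem}

\begin{proof}
The row $\Xi_i$ is the orthogonal projection of $P_i^\flat$ onto $\{y;\,y_i=0,\sum_jy_j=0\}$. By exchangeability it is centered, and isotropic in this space of dimension $n-2$. Given $y\in\dR^n$, let $s=K_1\|y\|_2/\sqrt n$. Then $\langle\Xi_i,y\rangle$ is bounded by $s$ and has variance at most $s^2/(n-2)$. Distinguishing whether $s\geq\frac12\log n$ or not, we get
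\[
\dE e^{\langle\Xi_i,y\rangle}\leq\min\Big(e^s,1+\frac{s^2e^s}{n-2}\Big)\leq\exp\frac{2K_1^2\|y\|_2^2}{n\log n}.
\]
The rows are independent, so $\dP(y^\top\Xi z>t)\leq e^{-ct^2n\log n}$ for unit vectors $y,z$. A union bound over a $1/4$-net of the sphere of size $9^n$ controls $\|\Xi\|$.

Next, $\tr\Xi^2=2\sum_i\langle\Xi_i,y^i\rangle$, where $y^i=(\Xi_{ji}1_{j<i})_j$ depends on the earlier rows only and $\sum_i\|y^i\|_2^2\leq K_1^2$. The exponential supermartingale gives $\dP(|\tr\Xi^2|>t)\leq2e^{-ct^2n\log n}$.
\end{proof}

\begin{lem}[Stability of outlying eigenvalues]\label{le:stab}
Let $W_n,W'_n$ be $n\times n$ matrices, bounded in $\|\cdot\|_2$, with $\|W_n-W_n'\|\to0$. If $F:\mathbb{C}\to\dR$ is continuous and $F(z)=O(|z|^3)$ at $0$, then $\sum_jF(\lambda_j(W_n))-\sum_jF(\lambda_j(W'_n))\to0$.
\end{lem}

\begin{proof}
Both $j$-th eigenvalues have modulus at most $Cj^{-1/2}$. Passing to a subsequence, we may assume that they converge, to $z_j$ and $z'_j$, for every $j$. For $m\geq3$ we have $|\tr W_n^m-\tr W_n'^m|\leq mC^{m-1}\|W_n-W_n'\|$, so $\sum_jz_j^m=\sum_jz_j'^m$ by dominated convergence. Hence the meromorphic function $\zeta\mapsto\sum_jz_j^3/(1-\zeta z_j)$ is the same for both sequences. Its poles and residues determine the non--zero terms with their multiplicities. Dominated convergence concludes the proof.
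\end{proof}

\subsubsection*{Removal of the atypical rows}

Near the origin, put $G(z)=2\log k(z,0)=z+\sum_{m\geq2}g_mz^m$, and write
\[
\log k(z,z')=\tfrac12\big(G(z)+G(z')\big)+\sum_{l,m\geq1}h_{lm}z^lz'^m.
\]
With $r=1/(p-1)$, the function $k$ is the mean of $t\mapsto(1+rt)^{1/r}$ on $[z,z']$, read as $e^t$ when $r=0$. Taylor expansion gives
\begin{gather*}
g_2=\frac{1-4r}{12},\qquad g_3=\frac{r(2r-1)}{12},\qquad g_4=-\frac{1+4r-104r^2+144r^3}{1440},\\
h_{11}=-\frac{1+2r}{12},\qquad h_{12}=\frac{r(1+2r)}{24},\qquad h_{22}=-\frac{1+4r+16r^2+24r^3}{480},\\
\log(\kappa k(1,z))=(1-\kappa)z+\tfrac12(1-\kappa-\kappa^2)z^2+O(z^3).
\end{gather*}
In particular $h_{11}<0$. With $\varphi_3=g_3-\frac13$ and $\varphi_4=g_4-\frac14$, we also have
\[
\varphi(a):=\log(1-a)+G(a)=-\frac{a^2}{2v}+\varphi_3a^3+\varphi_4a^4+O(a^5).
\]
Finally let $W=I+Q-\Pi$. It vanishes on $\one$ and agrees with $I+Q$ on $\dR^n/\dR\one$, so its eigenvalues are $0,\mu_2,\ldots,\mu_n$.

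\begin{lem}[Localization]\label{le:loc}
There are a constant $K_2\geq2$ and a sequence $\delta=\delta_n\to0$ with $\delta\geq n^{-1/5}$ such that $\cI(\Omega^c)=o(u_n)$, where $\Omega=\{a\in\cA,\,Y\in\cB\}$,
\[
\cA=\{a;\,\max_i|a_i|\leq\delta,\ \|a\|_2\leq K_2\},\qquad
\cB=\{Y;\,\|Y\|\leq\delta,\ \|Y\|_2\leq K_2\}.
\]
\end{lem}

\begin{proof}
Note that $u_n=\rho^{n^2}n^{n/2}e^{O(n)}$.

\emph{Step 1: bounding $\Sigma$.} Lemma \ref{le:sep} and theorem \ref{th:rows} with $\eta=\eps_1/10$ give
\begin{equation}\label{eq:crude}
|J|\leq\rho^{n^2}e^{Cn+\eps_1n\Sigma/2}\prod_i\Psi_i^{n-1/2}.
\end{equation}
By lemma \ref{le:row}, $\cI(\Sigma>L_1)\leq u_ne^{(C-\eps_1L_1/2)n}$. This is $o(u_n)$ for a large constant $L_1$, which we fix.

\emph{Step 2: bounding the rates.} This is needed only for $p=\infty$. On $\{\Sigma\leq L_1\}$ we have $|\cF|\leq\sigma\leq5L_1$. Multiply \eqref{eq:re1} by \eqref{eq:re2}, and use $4(1+q_i)^{-2}\leq\Psi_i\leq36(1+q_i)^{-1}$, to get
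\[
e^{\sum_j\chi(\mu_j)}\leq C\prod_{i\notin\cF}\Psi_i\prod_{i\in\cF}\big(1+N(i,\cF^c)\big)^{-1}(1+q_i)^{-1/2}.
\]
For each of the polynomially many sets $\cF$, raise this to the power $n-\frac12$ and integrate row by row. For $i\in\cF$, use
\[
(1+q_i)^{-(n-1/2)/2}\leq(1+q_i)^{-n/4}\prod_{j\in\cF\setminus\{i\}}(1+N_{ij})^{-2}
\]
and
\[
(n-1)!\int\big(1+N(i,\cF^c)\big)^{-(n-1/2)}\prod_{j\notin\cF}dN_{ij}
=\frac{(n-1)!\,\Gamma(|\cF|-\frac12)}{\Gamma(n-\frac12)}=O(\sqrt n).
\]
For $i\notin\cF$, use lemma \ref{le:row}. For $L_2\geq2$ this gives $\cI(\Sigma\leq L_1,\max_iq_i>L_2)\leq u_ne^{Cn}L_2^{-n/4}$, with $C$ independent of $L_2$. We fix $L_2$ so that this is $o(u_n)$. If $p<\infty$ we take $L_2=p$.

\emph{Step 3: making $\Xi$ small.} On $\cE_1=\{\Sigma\leq L_1,\max_iq_i\leq L_2\}$ we have
\[
a_i^2+(1-d_i)^2+w_i+b_i\leq Cc_i.
\]
Since $1+q_i\leq(1+d_i)e^{b_i}$, we may there replace $\Psi_i$ by $4(1+q_i)^{-2}$ in \eqref{eq:crude}, at the cost of a factor $e^{Cn}$. The resulting bound does not involve $P$, and its integral is at most $u_ne^{Cn}$ by lemma \ref{le:row}. By lemma \ref{le:xi}, the set
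\[
\cE_2=\cE_1\cap\{\|\Xi\|+|\tr\Xi^2|\leq(\log n)^{-1/4}\}
\]
satisfies $\cI(\cE_1\setminus\cE_2)=o(u_n)$.

\emph{Step 4: a bound which loses only $e^{o(n)}$.} All estimates in this step are uniform on $\cE_2$. Let $\cS=\{i;\,c_i>n^{-1/2}\}$, let $B'$ be $B$ with the rows outside $\cS$ erased, and put $W'=I-D+B'$. Then $\|W'\|_2=O(1)$, and
\[
W-W'-\Xi=\diag\big(\min(q,K_0)-1\big)\Xi+\diag(d-1)U+(U-\Pi)+(B-B')
\]
tends to $0$ in $\|\cdot\|_2$. Moreover $|\tr(W'\Xi)|=|\tr(B'\Xi)|\leq\|\Xi\|\sum_ib_i\to0$. Consequently
\begin{equation}\label{eq:WW}
\|W\|_2=O(1),\quad\|W-W'\|\to0,\quad\tr W=\tr W'-1,\quad\tr W^2=\tr W'^2+o(1).
\end{equation}
The eigenvalues of $W$ and $W'$ stay in a fixed compact subset of $\dD$. Choose $\eps_2\in(0,1/2)$ with $\eps_2^2\leq e^\chi$ on this subset, and let $\Phi=\log\max(|k|,\eps_2)$. This function is locally Lipschitz, and equals $\re\log k$ near the origin. On bounded sets,
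\[
\Phi(z,z')=\Phi(z,0)+\Phi(z',0)+h_{11}\re(zz')+O\big(|z||z'|(|z|+|z'|)\big),
\]
by Taylor's formula near the origin and by the Lipschitz property elsewhere. Now $\sum_j|\mu_j|^2=O(1)$, $\sum_j|\mu_j|=O(\sqrt n)$, and $h_{11}(\tr W)^2\leq0$. Therefore
\[
\log|J|\leq n(n-1)\log\rho-n\log\kappa+n\sum_j2\Phi(\lambda_j(W),0)+O(\sqrt n).
\]
Since $2\Phi(z,0)=\re(z+g_2z^2)+O(|z|^3)$, lemma \ref{le:stab} and \eqref{eq:WW} show that
\[
\sum_j2\Phi(\lambda_j(W),0)=\sum_j2\Phi(\lambda_j(W'),0)-1+o(1).
\]
The matrix $W'$ is block triangular. Its eigenvalues are the $a_i$ with $i\notin\cS$, and those of its $\cS\times\cS$ block. For the latter we use $2\Phi(\cdot,0)\leq\chi$, which follows from lemma \ref{le:sep}, and we apply theorem \ref{th:rows} to the block with $R=0$, $K=0$ and $\eta\to0$. Restricting to the block decreases $b_i$ at fixed $q_i$, and hence decreases $\Psi_i$. We obtain
\[
|J|\leq\rho^{n(n-1)}(e\kappa)^{-n}e^{o(n)}\prod_{i\notin\cS}e^{nG(a_i)}\prod_{i\in\cS}\Psi_i^n.
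\]

\emph{Step 5: conclusion.} The last two products form a product over $i$ of one function of row $i$. The $\fm_1$-integral of this function over $\{c_i\leq n^{-1/2}\}$ is at most
\[
(n-1)\int_{|a|\leq n^{-1/4}}(1-a)^{-2}e^{n\varphi(a)}\,da=(1+o(1))\sqrt{2\pi vn}.
\]
For $t\geq n^{-1/2}$, its integral over $\{c_i>t\}$ is at most $C\sqrt n\,e^{-\eps_1nt}$, by lemma \ref{le:row} and $\Psi_i\leq4$. Hence, for every fixed $t>0$,
\[
\cI\big(\cE_2\cap\{\max_ic_i>t\}\big)\leq u_ne^{-\eps_1nt+o(n)}.
\]
The left side is therefore still $o(u_n)$ for some sequence $t=t_n\to0$. On the rest of $\cE_2$ we have $\max_i|a_i|\leq\sqrt{t_n}$, $\|a\|_2=O(1)$, and $\|Y-\Xi\|_2^2\leq\sum_iw_i^2\leq Ct_n$. As $\|\Xi\|\to0$ and $\|\Xi\|_2\leq K_1$, this set lies in $\Omega$ for suitable $\delta$ and $K_2$.
\end{proof}

\subsubsection*{The main contribution}

Let $\tP$ be the law under which $P$ has law $\dP$ and, independently, the $a_i$ are i.i.d.\ with density $e^{n\varphi}/z_n$ on $[-\delta,\delta]$. Laplace's method gives
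\[
z_n=\sqrt{\frac{2\pi v}n}\Big(1+\frac{3\varphi_4v^2+\frac{15}2\varphi_3^2v^3+o(1)}n\Big),\quad
\dE a_1=\frac{3\varphi_3v^2+o(1)}n,\quad\dE a_1^2=\frac{v+o(1)}n,
\]
and $\dE a_1^4=O(n^{-2})$. Put $\alpha_m=\sum_ia_i^m$ and $t_m=\tr W^m$. Then $\alpha_2\to v$ in probability, and $\alpha_1$ tends in law to $\cN(3\varphi_3v^2,v)$.

The entries of $nY$ have bounded moments of all orders. The Dirichlet covariances \cite[cor.\ 1.2]{C} give, for $y_i=0$,
\begin{equation}\label{eq:cov}
\dE\langle Y_i,y\rangle^2=\frac1{n(n-1)}\Big(\|y\|_2^2-\frac{(\sum_jy_j)^2}{n-1}\Big).
\end{equation}
It follows that $\|Y\|_2\to1$ in probability, that $\dE\|Y\|_2^8=O(1)$, and that $\dE\|Y\|_4^4=\sum_{i,j}\dE\langle Y_i,Y_j\rangle^2=O(1/n)$. In particular $\tP(\Omega)\to1$.

We have $W=A+E+DY$, where $A=\diag(a)$ and $E=DU-\Pi$. For $a\in\cA$, the matrix $E$ has diagonal entries $-1/n$, and $\|E\|_2=O(n^{-1/2})$. Thus on $\Omega$ we have $\|W\|=O(\delta)$, $\|W\|_2=O(1)$, and $|t_m|\leq C(C\delta)^{m-2}$ for $m\geq2$. Using $t_1=\alpha_1-1$, we can write on $\Omega$
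\begin{equation}\label{eq:tilt}
|J|\,d\fm=(n-1)^nz_n^n\,\rho^{n(n-1)}(e\kappa)^{-(n-1)}\,e^{\Delta}\,d\tP,
\end{equation}
where
\begin{multline*}
\Delta=-\sum_i\big(2\log(1-a_i)+G(a_i)\big)+\sum_{j\geq2}\log(\kappa k(1,\mu_j))\\
+(n-1)\sum_{m\geq2}g_m(t_m-\alpha_m)+\sum_{l,m\geq1}h_{lm}t_lt_m.
\end{multline*}

\begin{lem}[The density]\label{le:delta}
Under $\tP$, the variables $e^\Delta1_\Omega$ are bounded in $L^2$ and converge in law to $e^{\Delta_\infty}$, where
\begin{multline*}
\Delta_\infty=\alpha+(1-g_2)v+(1-\kappa)(\alpha-1)+\tfrac v2(1-\kappa-\kappa^2)+g_2(1-2\alpha+2Z)-3g_3v\\
+h_{11}(\alpha-1)^2+2h_{12}v(\alpha-1)+h_{22}v^2,
\end{multline*}
with $\alpha\sim\cN(3\varphi_3v^2,v)$ and $Z\sim\cN(0,1/2)$ independent.
\end{lem}

\begin{proof}
By Weyl's inequality, $\sum_{j\geq2}|\mu_j|^4\leq\|W\|_4^4\leq C(\alpha_4+\|Y\|_4^4+n^{-2})$ on $\Omega$. Hence, on $\Omega$,
\begin{multline}\label{eq:exp}
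\Delta=\alpha_1+(1-g_2)\alpha_2+(1-\kappa)t_1+\tfrac12(1-\kappa-\kappa^2)t_2+(n-1)\sum_{m=2}^4g_m(t_m-\alpha_m)\\
+h_{11}t_1^2+2h_{12}t_1t_2+h_{22}t_2^2+O\big(\delta(1+|\alpha_1|+n\alpha_4+n\|Y\|_4^4)\big).
\end{multline}
The error tends to $0$ in probability.

We use the Poincar\'e inequality of Barthe and Wolff \cite{BW}: the uniform law on the standard simplex of $\dR^m$ satisfies $\mathrm{Var}(F)\leq Cm^{-2}\dE\|\nabla F\|_2^2$, with $C$ universal. By tensorization it holds for $Y$ with constant $Cn^{-2}$. It implies (see \cite[ch.\ 3]{L}) that a $1$-Lipschitz function of $Y$ deviates from its median, or from its mean, by more than $t$ with probability at most $Ce^{-cnt}$. In the next two paragraphs we condition on $a\in\cA$, and the estimates are uniform in $a$.

\emph{Third and fourth traces.} Expand $t_m=\tr(A+DP)^m-1$ over closed walks. For $m=3$ the off--diagonal steps start from distinct rows, so $\dE t_3=\tr(A+E)^3$. For $m=4$ the only exceptions are, up to rotation, the walks $i\to j\to i\to l\to i$. Each contributes a discrepancy $O(n^{-5})$ if $j\neq l$, by \eqref{eq:cov}, and $O(n^{-4})$ if $j=l$. So $\dE t_4=\tr(A+E)^4+O(n^{-2})$. For $m=3,4$ we have
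\[
\tr(A+E)^m=\alpha_m-\frac mn\alpha_{m-1}+O(\delta/n),\qquad
\mathrm{Var}(t_m)\leq Cn^{-2}\dE\|W\|_4^{2m-2}=o(n^{-2}).
\]
Indeed $\alpha_4=O(\delta^2)$, and $(\dE\|Y\|_4^6)^2\leq\dE\|Y\|_4^4\,\dE\|Y\|_2^8\to0$. Thus, in $L^2$,
\begin{equation}\label{eq:t34}
n(t_3-\alpha_3)+3\alpha_2\to0\quad\text{and}\quad n(t_4-\alpha_4)\to0.
\end{equation}

\emph{Second trace.} From $t_2=\alpha_2-1+\sum_{i\neq j}q_iq_jP_{ij}P_{ji}$ and $Y\one=0$, we get
\begin{equation}\label{eq:t2}
(n-1)(t_2-\alpha_2)=1-2\alpha_1+\frac{\alpha_1^2-\alpha_2}{n-1}-2q^\top Ya+2Z_n,
\end{equation}
where $Z_n=(n-1)\sum_i\langle Y_i,y^i\rangle$ and $y^i=(q_iq_jY_{ji}1_{j<i})_j$. The variable $q^\top Ya$ is centered with variance $O(1/n)$. The sum $Z_n$ is a martingale in the rows. By independence of the rows, $\sum_i\|y^i\|_2^2\to1/2$ in probability and $\sum_i\dE(\sum_jy^i_j)^2=O(1)$. By \eqref{eq:cov}, the conditional variances thus add up to $1/2+o(1)$ in probability. By concentration, the fourth moments of the increments add up to at most $C\sum_i\dE\|y^i\|_2^4=O(1/n)$. The martingale central limit theorem shows that $Z_n$ tends in law to $\cN(0,1/2)$.

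This limit is uniform in $a\in\cA$, so $(\alpha_1,Z_n)$ tends in law to $(\alpha,Z)$. Inserting \eqref{eq:t34} and \eqref{eq:t2} into \eqref{eq:exp} proves the convergence in law.

\emph{The $L^2$ bound.} Since $h_{11}<0$ and $\alpha_1^2\leq nK_2^2$ on $\Omega$, we have there
\[
\Delta\leq C\big(1+|\alpha_1|+n\alpha_4+F+|Z_n|\big),\qquad F=n\|Y\|_4^4+|q^\top Ya|+n|t_3-\alpha_3|.
\]
By H\"older's inequality, it suffices to show that each term has, on $\Omega$, bounded exponential moments of every fixed order $s$ as $n\to\infty$.

For $|\alpha_1|$ and $n\alpha_4$ this follows from $\dE e^{\pm sa_1}=1+O(1/n)$ and $\dE e^{sna_1^4}=1+O(1/n)$. The second estimate holds because $\varphi(a)+sa^4\leq-a^2/(4v)$ on $[-\delta,\delta]$.

Given $a\in\cA$, the function $F$ of $Y$ has bounded mean, and it is $O(n\delta)$-Lipschitz on the convex set $\cB$. Extend it from $\cB$ with the same Lipschitz constant. The extension has bounded median since $\dP(\cB)\to1$, and its tails beyond the median are at most $Ce^{-ct/\delta}$. This suffices as $\delta\to0$.

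Finally, concentration gives $\dE e^{(n-1)\langle Y_i,y\rangle}\leq e^{C\|y\|_2^2}$ when $\|y\|_2$ is small enough. On $\Omega$ we have $\|y^i\|_2\leq4\delta$ and $\sum_i\|y^i\|_2^2\leq16K_2^2$. Replace $y^i$ by $0$ whenever $\|y^i\|_2>4\delta$, which changes nothing on $\Omega$. The exponential supermartingale then gives $\dE[e^{\pm sZ_n}1_\Omega]\leq e^{Cs^2}$.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:vol}]
On $\Omega$ the eigenvalues of $Q$ are $0$ or close to $-1$. So $Q$ is recovered from $f(Q)$ through the principal root or logarithm, and $f$ is injective on $\Omega\subset\cG$. By lemmas \ref{le:area} and \ref{le:loc}, $\dP(M\in\cR_{n,p})=\cI(\Omega)+o(u_n)$. By \eqref{eq:tilt}, lemma \ref{le:delta} and the expansion of $z_n$, the ratio $\cI(\Omega)/u_n$ tends to
\begin{equation}\label{eq:Cp}
C_p=\kappa\exp\Big(3\varphi_4v^2+\frac{15}2\varphi_3^2v^3\Big)\,\dE e^{\Delta_\infty}.
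\end{equation}
The last factor is an elementary Gaussian integral. We have $\dE e^{2g_2Z}=e^{g_2^2}$ and, since $1/v-2h_{11}=1+r$, for every real $s$,
\[
\dE e^{s\alpha+h_{11}\alpha^2}=\frac1{\sqrt{v(1+r)}}\exp\Big(\frac{(s+3\varphi_3v)^2}{2(1+r)}-\frac92\varphi_3^2v^3\Big).
\]
The coefficient of $\alpha$ in $\Delta_\infty$ is $s=2-\kappa+r+2h_{12}v$. Taking $r=1$ and $r=0$ gives the stated values of $C_2$ and $C_\infty$.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:typ}]
Let $\cE$ be a set of generators, depending on $n$, with $\tP(\cE)\to0$. By \eqref{eq:tilt}, lemma \ref{le:delta} and the Cauchy--Schwarz inequality, $\cI(\Omega\cap\cE)=o(u_n)$. By lemmas \ref{le:area} and \ref{le:loc} and theorem \ref{th:vol}, with probability tending to one every $Q\in\cG$ such that $f(Q)=M$ lies in $\Omega\setminus\cE$. Since $f$ is injective on $\Omega$, the first assertion follows. It also follows that we may prove the other two for $M=f(Q)$ with $Q$ of law $\tP$.

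On $\Omega$ we have $M=f(\Pi-I+W)$ with $\|W\|\to0$, and $f(\Pi-I)=\ell I+(1-\ell)\Pi$. The eigenvalues of $M$ are $1$ and the $f(\mu_j-1)$ with $j\geq2$. This gives the second assertion.

Since $W\one=0$, the difference between $M$ and $M'=f(W-I)$ has range in $\dR\one$. By interlacing, we may replace $M$ by $M'$ in the third assertion. On $\Omega$, all singular values of $M'$ tend to $\ell$, and
\[
\|M'^\top M'-\ell^2I-\ell\rho(W+W^\top)\|_2\leq C\|W\|\|W\|_2\to0.
\]
As in \cite{C}, realize $P$ by normalizing the rows of a matrix $X$ with i.i.d.\ exponential entries of unit mean, here with zero diagonal. Let $V=X/(n-1)-U$. The row sums of $X/(n-1)$ tend to $1$ uniformly, so $\|W-A-V\|_2\to0$ in probability. By the Hoffman--Wielandt inequality, the numbers $\sqrt n\,(s_j(M')^2-\ell^2)/(2\ell\rho)$, and hence the numbers $\sqrt n\,(s_j(M')-\ell)/\rho$, have the same limiting distribution as the eigenvalues of
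\[
\sqrt n\,A+\tfrac{\sqrt n}2(V+V^\top).
\]
The first term is diagonal, and the empirical distribution of its entries tends to $\cN(0,v)$. The second is an independent Wigner matrix, whose off--diagonal entries have variance $(1+o(1))/(2n)$. By Pastur's theorem \cite{P}, the spectral distribution of such a sum tends in probability to the free convolution of the two limits.
\end{proof}

\end{document}
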